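# A Smoothed Polynomial Iteration Bound for Globally Optimizing Fixed-Rank Programs over a Polytope

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider maximizing an upper semicontinuous function of $k$ linear forms over a rational polytope, subject to an arbitrary closed constraint on the same forms, where $k$ is fixed. Kuno and Yamamoto gave a finite algorithm for nondegenerate instances with a linear objective and one rank-two reverse convex constraint. We show that, after a random affine perturbation of the $k$ forms of relative size $\sigma$, a supporting hyperplane method solves the perturbed problem exactly in $O(L^2\sigma^{-(k-1)/2})$ iterations in expectation. Here $L$ is the bit length of a cut, and an iteration consists of one linear program and one $k$-dimensional master problem. No convexity, monotonicity or nondegeneracy is assumed. For this method the exponent of $1/\sigma$ cannot be lowered in any bound polynomial in $L$. For semialgebraic data, the bit complexity is polynomial with high probability.

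**Key words:** Global optimization, Reverse convex program, Low-rank nonconvexity, Outer approximation, Smoothed analysis.

## 1. Introduction

This paper concerns the exact solution of the nonconvex program

$$\text{maximize}\{\varphi(Dx)\mid x\in X,\ Dx\in H\},\tag{1.1}$$

where $X\subseteq\mathbb R^n$ is a polytope, $D$ is a matrix with a fixed number $k$ of rows, $H\subseteq\mathbb R^k$ is closed, and $\varphi:H\to\mathbb R$ is upper semicontinuous.

Our starting point is the rank-two reverse convex program

$$\text{maximize}\{c^{\mathrm T}x\mid x\in X,\ (d_1^{\mathrm T}x,d_2^{\mathrm T}x)\notin K\},\tag{1.2}$$

where $K\subseteq\mathbb R^2$ is open and convex. It has the form (1.1) with $k=3$. Thach, Burkard and Oettli [21] and Pferschy and Tuy [19] proposed methods for problems of this type. Kuno and Yamamoto [14, Theorem 4.4] proved that a parametric simplex algorithm solves (1.2) exactly in finitely many steps, provided the data are nondegenerate and $K$ is defined by a monotone, strictly quasiconcave function. Their proof counts edges of $X$, of which there may be exponentially many. A polynomial worst-case running time is not to be expected: by a result of Matsui [17], even feasibility is NP-hard when $K$ is bounded by a hyperbola.

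Polynomial bounds for related low-rank problems have been obtained by giving up exactness or by restricting $X$. Goyal and Ravi [9] and Mittal and Schulz [18] gave approximation schemes for classes of low-rank objectives. Han, Li and Li [10] solve fixed-rank convex maximization exactly over what they call comonotone sets. The closest result to ours is due to Kelner and Nikolova [13] and belongs to smoothed analysis [3, 20]. They minimize a randomly rotated low-rank quasiconcave function in expected polynomial time over integral polytopes with polynomially bounded coordinates, by bounding the number of vertices of a projection.

We obtain a smoothed bound for every rational polytope and every closed set $H$. Suppose that $\Xi=DX$ has dimension $k\ge2$, and for $\sigma>0$ let

$$U_\sigma=\{\Theta:\mathbb R^k\to\mathbb R^k\text{ affine}\mid \Theta\xi-\xi\in\sigma(\Xi-\Xi)\ \text{ for all }\xi\in\Xi\}.\tag{1.3}$$

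We replace $Dx$ in (1.1) by $\Theta(Dx)$, with $\Theta$ uniformly distributed on $U_\sigma$ and $\sigma\le1/4$. Each of the $k$ forms then changes on $X$ by at most $\sigma$ times its range over $X$. In (1.2) this applies to the objective as well as to the two constraint forms. The polytope $X$ is not perturbed, and its projection keeps all its faces, however many there are.

Our main result, Theorem 4.3, states that an outer approximation algorithm solves the perturbed problem exactly with an expected number

$$O\big(L^2\sigma^{-(k-1)/2}\big)$$

of cuts. The bit length $L$ of a cut is polynomial in the size of the linear data, and the implied constant depends only on $k$. Each cut costs one linear program and one master problem in $\mathbb R^k$. For (1.2) the bound is $O(L^2/\sigma)$, and the master problem reduces to intersecting line segments with $K$. The theorem also covers any number of reverse convex, polynomial or disjunctive constraints on the $k$ forms. Without perturbation the algorithm is still exact and finite, but we claim no polynomial bound.

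The algorithm is classical. It is Veinott's supporting hyperplane method [22], a relative of the methods of Kelley [12] and Benders [5], applied to $\Xi$ with a suitable center and lexicographic tie-breaking. Ciripoi, Löhne and Weißing [7] prove finiteness of a similar method for quasiconcave objectives. The usual packing analysis of such methods gives bounds polynomial in the reciprocal of a tolerance (see e.g. [15]). Our contribution is the bound for exact termination.

Section 2 presents the algorithm. Section 3 assigns disjoint cells of the polar of $\Xi$ to the cuts and constructs a measure in which no cell is small. Section 4 proves the main theorem by comparing different perturbations, and shows that its exponent is sharp. Section 5 treats bit complexity.

## 2. Outer approximation of the problem

For an invertible affine map $\Theta$ of $\mathbb R^k$, consider

$$[\mathrm P(\Theta)]\ \left|\begin{array}{ll}\text{maximize}&\varphi(\eta)\\ \text{subject to}&Ax=b,\ x\ge0,\\ &\eta=\Theta(Dx),\ \eta\in H.\end{array}\right.$$

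Put $X=\{x\mid Ax=b,\ x\ge0\}$. The following is assumed throughout.

ASSUMPTION 2.1.

(i) The data $A,b,D$ are rational, $A$ has full row rank, and $X$ is nonempty and bounded.

(ii) The polytope $\Xi=DX\subseteq\mathbb R^k$ has dimension $k\ge2$.

(iii) The set $H$ is closed and $\varphi:H\to\mathbb R$ is upper semicontinuous.

Condition (ii) is a normalization. If $\dim\Xi<k$, we work, and perturb, in the affine hull of $\Xi$. If $\dim\Xi\le1$, we can compute $\Xi$ outright. All constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $k$.

### 2.1. The center and the cuts

We first locate a center of $\Xi$ by Lenstra's exchange procedure [16].

LEMMA 2.1. *One can find in polynomial time $k+1$ vertices of $X$ whose images span a simplex $S$, with centroid $o$, such that $\Xi-o\subseteq(2k+3)(S-o)$.*

*Proof.* By linear programming, find $k+1$ vertices with affinely independent images. Minimize each barycentric coordinate of $Dx$ over $X$. If some minimum is less than $-2$, replace the corresponding vertex by a minimizing vertex, and repeat. Each replacement more than doubles the volume of the simplex. These volumes are positive rationals of polynomial size, so the number of replacements is polynomial. At the end, all barycentric coordinates are at least $-2$ on $\Xi$, which is the stated inclusion. □

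From now on we take $o$ as the origin of $\mathbb R^k$ and express $S$, $H$, $\varphi$ and $\Theta$ in the translated coordinates. Thus $\Xi=DX-o$. This does not affect the perturbation model (1.3). Since $-S\subseteq kS$, we have

$$-\Xi\subseteq\kappa\,\Xi,\qquad \kappa=k(2k+3).\tag{2.1}$$

The gauge $\gamma(\xi)=\min\{s\ge0\mid\xi\in s\Xi\}$ is the optimal value of

$$[\mathrm G(\xi)]\ \left|\begin{array}{ll}\text{minimize}&s\\ \text{subject to}&Ax=sb,\ Dx-so=\xi,\ x\ge0,\ s\ge0.\end{array}\right.$$

The dual problem maximizes $a^{\mathrm T}\xi$ over

$$\{(\pi,a)\mid A^{\mathrm T}\pi+D^{\mathrm T}a\le0,\ -b^{\mathrm T}\pi-o^{\mathrm T}a\le1\}.$$

This polyhedron is independent of $\xi$, and it contains no line by Assumption 2.1. Let $V$ be the finite set of the $a$-parts of its vertices. Then $\gamma(\xi)=\max_{a\in V}a^{\mathrm T}\xi$, and therefore

$$\Pi=\operatorname{conv}V=\{\mu\in\mathbb R^k\mid\mu^{\mathrm T}\xi\le1\text{ for all }\xi\in\Xi\}$$

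is the polar of $\Xi$.

We say that a rational vector has *size at most $\ell$* if the numerators and denominators of its entries are at most $2^\ell$ in absolute value. Let $L$ be the least positive integer bounding the sizes of the vectors in $V$. By Cramer's rule, $L$ is polynomial in the encoding length of $(A,b,D)$. Also $|V|\le2^{O(L)}$.

### 2.2. Algorithm for solving [P(Θ)]

Order $H$ totally by writing $\eta\succ\eta'$ if $(\varphi(\eta),\eta_1,\dots,\eta_k)$ is lexicographically larger than $(\varphi(\eta'),\eta'_1,\dots,\eta'_k)$. Every nonempty compact subset of $H$ has a greatest element. The *master problem* for an explicitly given polytope $Q\subseteq\mathbb R^k$ is to find the greatest element of $H\cap Q$, or to report that this set is empty.

**algorithm** OUTER$(\Theta)$;
**begin**
  $Q_1:=(2k+3)S$;
  **for** $j=1,2,\dots$ **do begin**
    **if** $H\cap\Theta(Q_j)=\emptyset$ **then** return "infeasible";
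    let $\eta^j$ be the greatest element of $H\cap\Theta(Q_j)$ and $\xi^j:=\Theta^{-1}\eta^j$;
    solve $[\mathrm G(\xi^j)]$ and choose $a^j\in V$ with $(a^j)^{\mathrm T}\xi^j=\gamma(\xi^j)$;
    **if** $\gamma(\xi^j)\le1$ **then** return a point $x^*\in X$ with $Dx^*-o=\xi^j$;
    $Q_{j+1}:=Q_j\cap\{\xi\mid(a^j)^{\mathrm T}\xi\le1\}$  {the $j$th cut}
  **end**
**end**;

If $(x,s)$ solves the last linear program, we may take $x^*=x+(1-s)\bar x$, where $\bar x$ is the average of the vertices in Lemma 2.1.

Call $\xi$ *superoptimal* for $\Theta$ if $\Theta\xi\in H$ and $\Theta\xi\succ\eta$ for every $\eta\in H\cap\Theta(\Xi)$. Such a point lies outside $\Xi$.

THEOREM 2.2. *For every invertible $\Theta$, algorithm OUTER makes at most $|V|$ cuts and either returns a globally optimal solution of $[\mathrm P(\Theta)]$ or correctly reports infeasibility. Every point $\xi^j$ at which a cut is made is superoptimal for $\Theta$.*

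*Proof.* Every $Q_j$ contains $\Xi$. Hence both stopping rules are correct, and $\eta^j\succeq\eta$ for all $\eta\in H\cap\Theta(\Xi)$. This relation is strict if $\xi^j\notin\Xi$. In that case $\xi^j$ satisfies all earlier cuts and violates the new one, so no element of $V$ is used twice. □

REMARK. Suppose that $\varphi$ is linear and $H$ is the complement of an open convex set, as in (1.2). Then the greatest element $\eta$ of $H\cap Q$ lies on an edge of $Q$ (cf. [11]). Indeed, $H$ contains a hyperplane through $\eta$. If $\eta$ were relatively interior to a face of dimension at least two, it would be the midpoint of a segment in $H\cap Q$, and one end of that segment would be greater. The master problem is therefore solved by intersecting the edges of $Q$ with $H$.

## 3. Cells in the polar polytope

For $\xi\notin\Xi$, define an affine function of $\mu$ and a family of caps of $\Pi$ by

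$$h_\xi(\mu)=\frac{\gamma(\xi)-\mu^{\mathrm T}\xi}{\gamma(\xi)-1},\qquad C_\xi(t)=\{\mu\in\Pi\mid h_\xi(\mu)<t\}.$$

The function $h_\xi$ is nonnegative on $\Pi$ and vanishes at some point of $V$. The cap $C_\xi(1)$ consists of the valid inequalities $\mu^{\mathrm T}\zeta\le1$ that $\xi$ violates.

Since $H$ is arbitrary, the iterates can come arbitrarily close to $\Xi$, and their caps can have arbitrarily small volume. To account for exact termination we replace volume by another measure.

### 3.1. A measure adapted to the cuts

We use the following elementary fact: a nonzero determinant of order at most $k+1$, with entries of size $O(\ell)$, has absolute value between $2^{-O(\ell)}$ and $2^{O(\ell)}$.

A *flat* is the affine hull of a nonempty subset of $V$. The number $p$ of flats is at most $|V|^{k+1}\le2^{O(L)}$. Let $\delta$ be the minimum of $1$ and all positive distances between a point of $V$ and a flat. Squared distances are ratios of Gram determinants, so $\delta\ge2^{-O(L)}$.

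For a flat $E$, let $\Pi_E=\operatorname{conv}(V\cap E)$, and let $\operatorname{vol}_E$ be Lebesgue measure on $E$ (counting measure if $E$ is a point). Put $M=kp/\delta$ and define a Borel measure on $\Pi$ by

$$\nu(C)=\sum_{E}M^{\dim E}\operatorname{vol}_E(C\cap\Pi_E).\tag{3.1}$$

Then $\nu(\{a\})\ge1$ for every $a\in V$, and $\nu(\Pi)\le2^{O(L)}$.

LEMMA 3.1. *Let $C\subseteq\Pi$ be a convex Borel set, let $a\in C\cap V$, and let $0<t\le1$. Then*

$$\nu(a+t(C-a))\ge\tfrac12\,t^k\,\nu(C).$$

*Proof.* Let $\nu_a$ be the part of the sum (3.1) over the flats containing $a$. For such a flat, the homothety maps $\Pi_E$ into itself. Hence $\nu_a(a+t(C-a))\ge t^k\nu_a(C)$.

Now let $E$ be a flat not containing $a$, and let $E'$ be the affine hull of $E\cup\{a\}$. The pyramid with base $C\cap\Pi_E$ and apex $a$ lies in $C\cap\Pi_{E'}$ and has height at least $\delta$. Therefore

$$M^{\dim E}\operatorname{vol}_E(C\cap\Pi_E)\le\frac{k}{\delta M}\,M^{\dim E'}\operatorname{vol}_{E'}(C\cap\Pi_{E'})\le\frac{\nu_a(C)}{p}.$$

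Summing over these flats gives $\nu(C)\le2\nu_a(C)$, and the assertion follows. □

Define the *weight* of $\xi\notin\Xi$ as $w(\xi)=\nu(C_\xi(1))$. Choose $a\in V$ with $h_\xi(a)=0$. For $t\ge1$, the homothety with center $a$ and ratio $1/t$ maps $C_\xi(t)$ into $C_\xi(1)$. Thus

$$1\le w(\xi)\le2^{O(L)},\qquad \nu(C_\xi(t))\le2t^kw(\xi)\quad(t\ge1).\tag{3.2}$$

LEMMA 3.2. *There is a compact set $\Pi'\subseteq\Pi$ with $\nu(\Pi\setminus\Pi')\le1$ and the following property. For each $\mu\in\Pi'$ there is a rational point $\hat\mu\in\Pi$ of size $O(L)$ such that*

$$\tfrac12h(\mu)\le h(\hat\mu)\le2h(\mu)$$

*for every affine function $h$ that is nonnegative on $\Pi$.*

*Proof.* Let $R=\lceil k(k+1)\nu(\Pi)\rceil\le2^{O(L)}$. Let $\Pi'$ consist of the convex combinations of at most $k+1$ points of $V$ in which every coefficient is at least $1/R$.

Triangulate each $\Pi_E$ with vertices in $V$. In a simplex of dimension at most $k$, the points at which a given barycentric coordinate is less than $1/R$ occupy a fraction at most $k/R$ of the volume. Hence $\nu(\Pi\setminus\Pi')\le k(k+1)\nu(\Pi)/R\le1$.

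Given $\mu\in\Pi'$ with coefficients $\lambda_i\ge1/R$, define $\hat\mu$ by the coefficients

$$\hat\lambda_i=\lceil R\lambda_i\rceil\Big/\sum\nolimits_l\lceil R\lambda_l\rceil.$$

The numerator lies in $[R\lambda_i,2R\lambda_i]$ and the denominator in $[R,2R]$. So $\hat\mu$ has size $O(L)$ and $\lambda_i/2\le\hat\lambda_i\le2\lambda_i$, which gives the inequalities. □

### 3.2. The cells of a run

To the $j$th cut of a run of OUTER we assign the *cell*

$$\Phi_j=\tfrac12\big(a^j+C_{\xi^j}(1)\big).$$

Cells play a role similar to that of Macbeath regions in cap coverings [1].

LEMMA 3.3. *The cells of a run are pairwise disjoint. Moreover, $\Phi_j\subseteq C_{\xi^j}(1/2)$ and $\nu(\Phi_j)\ge2^{-k-1}w(\xi^j)$.*

*Proof.* The inclusion follows from $h_{\xi^j}(a^j)=0$, and the inequality from Lemma 3.1. Let $i<j$. Since $\xi^j$ satisfies the $i$th cut, $h_{\xi^j}(a^i)\ge1$. As $h_{\xi^j}$ is nonnegative on $\Pi$, it is at least $1/2$ on $\Phi_i$. Hence $\Phi_i\cap\Phi_j=\emptyset$. □

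### 3.3. A packing estimate

The first step of the next proof adapts the parallel body argument of Dudley [8] and of Bronshtein and Ivanov [6].

LEMMA 3.4. *Let $\ell,\Lambda\ge1$. Let $\mu^1,\dots,\mu^r\in\mathbb Q^k$ have size at most $\ell$, and let $h_1,\dots,h_r$ be affine functions that are nonnegative at all these points. Suppose that*

*(i) $h_i(\mu^i)\le1$ for all $i$;*

*(ii) $h_i(\mu^j)+h_j(\mu^i)\ge6$ for $i\ne j$;*

*(iii) $h_j(\mu^i)\le\Lambda$ for $i\le j$.*

*Then $r=O(\ell\,\Lambda^{(k-1)/2})$.*

*Proof. Step 1.* We show that $r=O(\Lambda^{(k-1)/2})$ if (iii) holds for all $i$ and $j$.

Assume $r\ge2$. The points are distinct by (i) and (ii). Work in their affine hull, of dimension $k'$ with $1\le k'\le k$, and let $\Gamma$ be their convex hull. By John's theorem we can choose coordinates in which $B\subseteq\Gamma\subseteq kB$, where $B$ is the Euclidean unit ball. Since $0\le h_i\le\Lambda$ on $\Gamma$, the length $g_i=|\nabla h_i|$ is at most $\Lambda$.

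By (i) and (ii), $(g_i+g_j)|\mu^i-\mu^j|\ge4$ for $i\neq j$. Hence only $O(1)$ indices have $g_i<1$.

Next fix $G\ge1$ and consider the indices with $G\le g_i<2G$. Put

$$u^i=-\nabla h_i/g_i,\qquad z^i=\mu^i+u^i.$$

For $\mu\in\Gamma$ we have $(u^i)^{\mathrm T}(\mu-\mu^i)=(h_i(\mu^i)-h_i(\mu))/g_i\le1/G$. It follows that

$$1-1/G\le\operatorname{dist}(z^i,\Gamma)\le1.$$

For two distinct indices under consideration,

$$(u^i-u^j)^{\mathrm T}(\mu^i-\mu^j)=\frac{h_i(\mu^j)-h_i(\mu^i)}{g_i}+\frac{h_j(\mu^i)-h_j(\mu^j)}{g_j}\ge\frac6{2G}-\frac2G=\frac1G.$$

The inequality $|u+v|^2\ge4u^{\mathrm T}v$ gives $|z^i-z^j|\ge2\rho$, where $\rho=G^{-1/2}$. The open balls of radius $\rho$ about the $z^i$ are thus disjoint, and they lie in

$$\{z\mid1-2\rho\le\operatorname{dist}(z,\Gamma)\le1+\rho\}.$$

This set has volume $O(\rho)$, by Steiner's formula if $\rho<1/2$ and by boundedness otherwise. The number of indices is therefore $O(\rho^{1-k'})=O(G^{(k-1)/2})$. Summing over the powers of two $G\le\Lambda$ proves the claim, since $k\ge2$.

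*Step 2.* We split the sequence into $O(\ell)$ blocks to which Step 1 applies.

Put $v^i=(\mu^i,1)$. Scan $i=1,\dots,r$ while maintaining a set $J$, initially empty, of indices of linearly independent vectors. If $v^i$ is outside their span, add $i$ to $J$. If $v^i=\sum_{l\in J}\lambda_lv^l$ and some $|\lambda_l|>2$, replace one such $l$ by $i$. In either case start a new block at $i$. Otherwise leave $J$ unchanged.

There are at most $k+1$ additions. Each replacement more than doubles the volume of the parallelepiped spanned by $\{v^l\mid l\in J\}$, which always lies between $2^{-O(\ell)}$ and $2^{O(\ell)}$. So there are $O(\ell)$ blocks.

Let $i$ and $j$ belong to the same block, and let $J$ be the set held during that block. Then $\mu^i=\sum_{l\in J}\lambda_l\mu^l$ with $\sum_l\lambda_l=1$ and $|\lambda_l|\le2$. Every $l\in J$ satisfies $l\le j$, so (iii) gives $h_j(\mu^i)\le2(k+1)\Lambda$. By Step 1, each block has $O(\Lambda^{(k-1)/2})$ elements. □

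## 4. Expected number of cuts

Fix $0<\sigma\le1/4$. Let $\|\cdot\|$ be the norm on $\mathbb R^k$ with unit ball $\Xi-\Xi$. For an affine map $F$ put $\|F\|=\max_{\xi\in\Xi}\|F\xi\|$. This is a norm on the $k(k+1)$-dimensional space of affine maps, and $U_\sigma$ is the ball of radius $\sigma$ about the identity $I$. In particular,

$$\operatorname{vol}U_{3\sigma}=3^{k(k+1)}\operatorname{vol}U_\sigma.\tag{4.1}$$

For $\Theta\in U_\sigma$, the linear part of $\Theta-I$ has operator norm at most $2\sigma$, because every vector in the unit ball is a difference of two points of $\Xi$. Hence $\Theta$ is invertible.

### 4.1. Comparison of two perturbations

There is a set $\mathcal E$ of at most $(4\kappa+1)^k$ boundary points of $\Xi$ such that every $\xi\notin\Xi$ satisfies

$$\gamma\big(\xi/\gamma(\xi)-e\big)\le\tfrac12\tag{4.2}$$

for some $e\in\mathcal E$. To obtain it, take a maximal set of boundary points with mutual distances greater than $1/2$ in the norm with unit ball $\Xi\cap(-\Xi)$. The cardinality bound follows by comparing volumes, since $\Xi\subseteq\kappa(\Xi\cap(-\Xi))$ by (2.1). When (4.2) holds, we say that $\xi$ has *type* $e$.

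Fix $e\in\mathcal E$ and put $\beta=\sigma/(\kappa+1)$. For $\mu\in\Pi$ define the affine map

$$T_\mu\zeta=\zeta-\beta(1-\mu^{\mathrm T}\zeta)\,e.$$

By (2.1), $-\kappa\le\mu^{\mathrm T}\zeta\le1$ for $\zeta\in\Xi$. Consequently $\|T_\mu-I\|\le\sigma$, and the determinant of the linear part of $T_\mu$ is

$$1+\beta\mu^{\mathrm T}e\in[3/4,\,5/4].\tag{4.3}$$

For $\Theta\in U_\sigma$ we have $\|\Theta T_\mu-I\|\le\sigma+(1+2\sigma)\sigma$, and so

$$\Theta T_\mu\in U_{3\sigma}.\tag{4.4}$$

LEMMA 4.1. *Let $\Theta,\Theta'\in U_\sigma$ and $\mu,\mu'\in\Pi$ satisfy $\Theta T_\mu=\Theta'T_{\mu'}$. Let $\xi$ and $\xi'$ be superoptimal for $\Theta$ and $\Theta'$, respectively. Suppose that $\xi'$ has type $e$, that $\mu'\in C_{\xi'}(1)$, and that $\Theta'\xi'\succeq\Theta\xi$. Then*

$$h_{\xi'}(\mu)<1+2/\beta.$$

*Proof.* Put $g=\gamma(\xi')>1$. Direct substitution shows that $T_{\mu'}^{-1}\xi'=\xi'-se$, where

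$$s=\frac{\beta(\mu'^{\mathrm T}\xi'-1)}{1+\beta\mu'^{\mathrm T}e}>0.$$

Hence

$$\Theta^{-1}\Theta'\xi'=T_\mu T_{\mu'}^{-1}\xi'=\xi'-\tau e,\qquad \tau=s(1+\beta\mu^{\mathrm T}e)+\beta(1-\mu^{\mathrm T}\xi').$$

Using (4.3), $\mu'^{\mathrm T}\xi'\le g$ and $\mu^{\mathrm T}\xi'\ge-\kappa g$, we obtain

$$\beta(1-\mu^{\mathrm T}\xi')\le\tau\le2\beta g+\sigma g<g.\tag{4.5}$$

The point $\Theta'\xi'$ belongs to $H$ and is at least as great as $\Theta\xi$. Since $\xi$ is superoptimal for $\Theta$, this point is not in $\Theta(\Xi)$. Thus $\gamma(\xi'-\tau e)>1$.

We claim that $\tau<2(g-1)$. This is clear if $\tau\le0$. Otherwise write

$$\xi'-\tau e=(g-\tau)\,\xi'/g+\tau\,(\xi'/g-e).$$

Both coefficients are positive, so the sublinearity of $\gamma$ and (4.2) give $1<g-\tau+\tau/2$. This proves the claim. By (4.5),

$$h_{\xi'}(\mu)=1+\frac{1-\mu^{\mathrm T}\xi'}{g-1}<1+\frac2\beta.\qquad\square$$

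### 4.2. Cells of one type and weight

Let $N(\Theta)$ be the largest number of cuts in any run of OUTER$(\Theta)$. Runs differ only in the choice of the vectors $a^j$. Enumerate the finitely many sequences of distinct elements of $V$, and select for each $\Theta\in U_\sigma$ the first sequence that occurs as the cuts of a longest run. Below, $\xi^j$ and $\Phi_j$ refer to this run.

These objects depend measurably on $\Theta$. Indeed, fix a polytope $Q$ and put $\max\emptyset=-\infty$. The maximum of $\varphi$ over $H\cap\Theta(Q)$ is upper semicontinuous in $\Theta$. The maximum of $\eta_i$ over the same set, subject to lower bounds on $\varphi(\eta),\eta_1,\dots,\eta_{i-1}$, is jointly upper semicontinuous in $\Theta$ and the bounds. Successive substitution shows that the greatest element is a Borel function of $\Theta$. Each cut sequence is therefore selected on a Borel set, on which the $\xi^j$ are Borel functions.

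Fix $e\in\mathcal E$ and $W\ge1$. Call the $j$th cut *marked* if $\xi^j$ has type $e$ and $W\le w(\xi^j)<2W$. Let $\chi(\Theta,\mu)=1$ if $\Theta\in U_\sigma$ and $\mu$ lies in the cell of a marked cut of the run for $\Theta$, and let $\chi(\Theta,\mu)=0$ otherwise. This is a Borel function.

LEMMA 4.2. *For every affine map $Z$, the set $F_Z=\{\mu\in\Pi\mid\chi(ZT_\mu^{-1},\mu)=1\}$ satisfies*

$$\nu(F_Z)=O\big(WL\,\sigma^{-(k-1)/2}\big).$$

*Proof.* Each $\mu\in F_Z$ lies in the cell of a marked cut of the run for $\Theta_\mu=ZT_\mu^{-1}$. Let $\xi(\mu)$ be the point at which that cut is made. This point has type $e$ and is superoptimal for $\Theta_\mu$. By Lemma 3.3, $h_{\xi(\mu)}(\mu)<1/2$.

Consider points $\mu^1,\dots,\mu^r\in F_Z\cap\Pi'$ whose functions $h_i=h_{\xi(\mu^i)}$ satisfy

$$h_i(\mu^j)+h_j(\mu^i)\ge12\qquad(i\ne j).\tag{4.6}$$

Number them so that the points $\Theta_{\mu^i}\xi(\mu^i)\in H$ are nondecreasing in the order on $H$. All the maps $\Theta_{\mu^i}T_{\mu^i}$ equal $Z$. Lemma 4.1 therefore gives $h_j(\mu^i)<1+2/\beta$ for $i\le j$.

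The rounded points $\hat\mu^i$ of Lemma 3.2 and the functions $h_i$ now satisfy the hypotheses of Lemma 3.4, with $\ell=O(L)$ and $\Lambda=2+4/\beta$. Hence

$$r=O\big(L\,\sigma^{-(k-1)/2}\big).$$

Choose such a family with $r$ as large as possible. No further point can be added without violating (4.6), and both terms in (4.6) are nonnegative. So the caps $C_{\xi(\mu^i)}(12)$ cover $F_Z\cap\Pi'$. By (3.2) and Lemma 3.2, $\nu(F_Z)\le4\cdot12^kWr+1$. □

### 4.3. The main theorem

THEOREM 4.3. *Let Assumption 2.1 hold, let $0<\sigma\le1/4$, and let $\Theta$ be uniformly distributed on $U_\sigma$. Algorithm OUTER always terminates with a globally optimal solution of $[\mathrm P(\Theta)]$ or a correct report of infeasibility. After the preprocessing of Lemma 2.1, it solves at most $N(\Theta)+1$ master problems and at most as many linear programs, and*

$$\mathbb E\,N(\Theta)\le c_k\,L^2\sigma^{-(k-1)/2},$$

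*where $c_k$ depends only on $k$.*

*Proof.* In view of Theorem 2.2, only the estimate remains. Let $N_{e,W}(\Theta)$ be the number of marked cuts. By Lemma 3.3,

$$2^{-k-1}W\,N_{e,W}(\Theta)\le\int_\Pi\chi(\Theta,\mu)\,d\nu(\mu).$$

Integrate over $\Theta\in U_\sigma$, and for fixed $\mu$ substitute $Z=\Theta T_\mu$. This substitution multiplies each of the $k$ rows of $\Theta$ by the homogeneous matrix of $T_\mu$. Its Jacobian is thus $(1+\beta\mu^{\mathrm T}e)^k\ge(3/4)^k$. By (4.4) and Fubini's theorem,

$$2^{-k-1}W\int_{U_\sigma}N_{e,W}(\Theta)\,d\Theta\le(4/3)^k\int_{U_{3\sigma}}\nu(F_Z)\,dZ.$$

Lemma 4.2 and (4.1) give $\mathbb E\,N_{e,W}=O(L\sigma^{-(k-1)/2})$.

By (3.2), every cut is marked for some $e\in\mathcal E$ and one of $O(L)$ values $W=1,2,4,\dots$. Since $|\mathcal E|=O(1)$, summation completes the proof. □

COROLLARY 4.4. *For the rank-two program (1.2) with rational linear data, OUTER is exact and finite without any monotonicity or nondegeneracy assumption. If the three forms $c^{\mathrm T}x,d_1^{\mathrm T}x,d_2^{\mathrm T}x$ are perturbed as in Theorem 4.3, the expected number of cuts is $O(L^2/\sigma)$.*

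*Proof.* Let $D$ have rows $c^{\mathrm T},d_1^{\mathrm T},d_2^{\mathrm T}$, and put $\varphi(\eta)=\eta_1$ and $H=\mathbb R\times(\mathbb R^2\setminus K)$. Then $\dim\Xi\le3$, and Theorems 2.2 and 4.3 apply in the affine hull of $\Xi$. □

### 4.4. An example attaining the exponent

The classical lower bound for approximating a ball by polytopes survives the perturbation.

THEOREM 4.5. *For every $k\ge2$ and $0<\sigma\le1/4$ there is an instance with $L=O(\log(1/\sigma))$, and with $H$ the complement of an open ball, such that for all $\Theta\in U_\sigma$,*

$$N(\Theta)+k+1=\Omega\big(\sigma^{-(k-1)/2}\big).$$

*Proof.* We describe the instance before translation by $o$. Let $B$ be the Euclidean unit ball, let $q=\lceil2\sqrt k/\sigma\rceil$, and put

$$V_0=B\cap q^{-1}\mathbb Z^k,\qquad\Xi=\{\xi\mid a^{\mathrm T}\xi\le1\text{ for all }a\in V_0\}.$$

Every unit vector is within distance $\sigma/2$ of $V_0$, so $B\subseteq\Xi\subseteq(1+\sigma)B$.

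Let $X$ be the set of slack vectors $(1-a^{\mathrm T}\xi)_{a\in V_0}$ with $\xi\in\Xi$. Each $\xi_i$ is half the difference of two slacks, which defines $D$. The dual polyhedron of $[\mathrm G(\xi)]$ is then a simplex, and $V$ consists of the vectors $a/(1-a^{\mathrm T}o)$ with $a\in V_0$. As $o$ is an average of $k+1$ vertices of $\Xi$, we have $L=O(\log q)$.

Let $H=\{\eta\mid|\eta|\ge1+4\sigma\}$, and let $\varphi$ be linear. A map $\Theta\in U_\sigma$ moves each point of $\Xi$ by at most $2\sigma(1+\sigma)\le5\sigma/2$. Comparing support functions gives

$$(1-5\sigma/2)B\subseteq\Theta(\Xi)\subseteq(1+7\sigma/2)B.$$

The problem is therefore infeasible, and OUTER stops only when $\Theta(Q_j)$ misses $H$. Every point of the sphere of radius $1+4\sigma$ must then violate a facet inequality of $\Theta(Q_j)$. Each such inequality is valid for $(1-5\sigma/2)B$, so it removes a spherical cap of angular radius $O(\sqrt\sigma)$. Hence $Q_j$ has $\Omega(\sigma^{-(k-1)/2})$ facets, of which at most $k+1$ come from $Q_1$. □

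Thus Theorem 4.3 fails with any smaller exponent, even if $L^2$ is replaced by another polynomial in $L$. The constraint in this example involves all $k$ forms. We do not claim that the exponent in Corollary 4.4 is optimal for the subclass (1.2).

## 5. Bit complexity for semialgebraic data

Theorem 4.3 counts subproblems and uses real perturbations. We now pass to rational perturbations and bit operations, using two known results.

(a) A first-order formula over the reals with a fixed number of variables, involving $s$ polynomials of degree at most $\Delta$, is equivalent to a quantifier-free formula involving $(s\Delta)^{O(1)}$ polynomials of degree $\Delta^{O(1)}$. For rational coefficients, one can decide whether the set it defines is empty, and otherwise compute a point in it, in time polynomial in $\Delta$ and the length of the formula. The coordinates of that point lie in one real number field of polynomial degree [2].

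(b) A linear program over a real number field can be solved exactly in time polynomial in its encoding length and the degree of the field [4].

Let $v^0,\dots,v^k$ be the vertices of $S$, and parametrize the affine maps by

$$\Theta v^i=v^i+\sum_{l=1}^k t_{il}\,(v^l-v^0),\qquad i=0,\dots,k.$$

Put $\sigma'=\sigma/(k(4k+1))$. The absolute values of the barycentric coordinates of a point of $\Xi$ sum to at most $4k+1$. Hence the cube $|t_{il}|\le\sigma'$ is contained in $U_\sigma$. Conversely, $\Xi\subseteq(2k+3)S$ implies $|t_{il}|\le(2k+3)\sigma$ on $U_\sigma$. The cube thus has volume $\Omega(\operatorname{vol}U_\sigma)$, and the bound of Theorem 4.3 holds, with another constant, for the uniform distribution on it.

THEOREM 5.1. *Fix $k$ and let Assumption 2.1 hold. Suppose that $H$ is given by a Boolean combination of polynomial inequalities and that $\varphi$ is a polynomial, all densely encoded with rational coefficients. Let $\sigma\in(0,1/4]$ and $\epsilon\in(0,1)$ be rational, and let $\mathcal L$ be the total input length. There is a power of two $q$, with $\log q$ polynomial in $\mathcal L,1/\sigma,1/\epsilon$, for which the following holds. Draw the $t_{il}$ independently and uniformly from the midpoints of $q$ equal subintervals of $[-\sigma',\sigma']$. Then, with probability at least $1-\epsilon$, OUTER solves $[\mathrm P(\Theta)]$ exactly in a number of bit operations polynomial in $\mathcal L,1/\sigma,1/\epsilon$.*

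*Proof.* By Markov's inequality, there is an integer $r=O(L^2\sigma^{-(k-1)/2}/\epsilon)$ such that the set $\mathcal B=\{t\mid N(\Theta)\ge r\}$ occupies a fraction at most $\epsilon/2$ of the cube.

This set is a union over at most $|V|^r$ sequences $(a^1,\dots,a^r)$. Each sequence contributes an intersection of $r$ conditions. The $j$th says that the master problem for $\Theta(Q_j)$ has a solution $\Theta\xi$ with $(a^j)^{\mathrm T}\xi=\max_{a\in V}a^{\mathrm T}\xi>1$. It is a first-order formula with $O(1)$ variables and $2^{O(L)}+O(\mathcal L)$ polynomials of degree $O(\mathcal L)$. By (a), every line parallel to a coordinate axis meets $\mathcal B$ in at most

$$q_0=|V|^r\,r\,(2^L\mathcal L)^{O(1)}$$

intervals. Replacing one uniform coordinate by its discrete version therefore changes the probability of $\mathcal B$ by at most $q_0/q$. Choose $q\ge2k(k+1)q_0/\epsilon$, which requires only polynomially many bits, and replace the coordinates one at a time. The discrete probability of $\mathcal B$ is then at most $\epsilon$.

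Outside $\mathcal B$ there are at most $r$ iterations. All cuts are rational of size at most $L$, so each master problem is solved in polynomial time by (a).

The point $\xi^j$ is algebraic, of polynomial degree and encoding length. For $a,a'\in V$, the number $(a-a')^{\mathrm T}\xi^j$ is consequently either zero or at least $2^{-\mathrm{poly}}$ in absolute value. An optimal dual vertex for a sufficiently accurate rational approximation of $\xi^j$, with polynomially many bits, is thus optimal for $\xi^j$ itself. This yields $a^j$ and $\gamma(\xi^j)$ in polynomial time. In the last iteration, the primal solution needed for $x^*$ is obtained from (b). □

Unlike Theorem 4.3, this is a bound in probability rather than in expectation, because the cost of a master problem grows with the number of cuts.

## References

1. Bárány, I. and D.G. Larman, Convex bodies, economic cap coverings, random polytopes, *Mathematika* **35** (1988) 274–291.
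2. Basu, S., R. Pollack and M.-F. Roy, *Algorithms in Real Algebraic Geometry* (Second Edition, Springer, Berlin, 2006).
3. Beier, R. and B. Vöcking, Typical properties of winners and losers in discrete optimization, *SIAM Journal on Computing* **35** (2006) 855–881.
4. Beling, P.A., Exact algorithms for linear programming over algebraic extensions, *Algorithmica* **31** (2001) 459–478.
5. Benders, J.F., Partitioning procedures for solving mixed-variables programming problems, *Numerische Mathematik* **4** (1962) 238–252.
6. Bronshtein, E.M. and L.D. Ivanov, The approximation of convex sets by polyhedra, *Siberian Mathematical Journal* **16** (1975) 852–853.
7. Ciripoi, D., A. Löhne and B. Weißing, A vector linear programming approach for certain global optimization problems, *Journal of Global Optimization* **72** (2018) 347–372.
8. Dudley, R.M., Metric entropy of some classes of sets with differentiable boundaries, *Journal of Approximation Theory* **10** (1974) 227–236.
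9. Goyal, V. and R. Ravi, An FPTAS for minimizing a class of low-rank quasi-concave functions over a convex set, *Operations Research Letters* **41** (2013) 191–196.
10. Han, S., L. Li and Y. Li, A geometric perspective on polynomially solvable convex maximization, arXiv:2604.27427 (2026).
11. Hillestad, R.J. and S.E. Jacobsen, Linear programs with an additional reverse convex constraint, *Applied Mathematics and Optimization* **6** (1980) 257–269.
12. Kelley, J.E., The cutting-plane method for solving convex programs, *Journal of the Society for Industrial and Applied Mathematics* **8** (1960) 703–712.
13. Kelner, J.A. and E. Nikolova, On the hardness and smoothed complexity of quasi-concave minimization, in: *Proceedings of the 48th IEEE Symposium on Foundations of Computer Science* (2007) pp. 472–482.
14. Kuno, T. and Y. Yamamoto, A finite algorithm for globally optimizing a class of rank-two reverse convex programs, *Journal of Global Optimization* **12** (1998) 247–265.
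15. Lan, G., Complexity of stochastic dual dynamic programming, *Mathematical Programming* **191** (2022) 717–754.
16. Lenstra, H.W., Integer programming with a fixed number of variables, *Mathematics of Operations Research* **8** (1983) 538–548.
17. Matsui, T., NP-hardness of linear multiplicative programming and related problems, *Journal of Global Optimization* **9** (1996) 113–119.
18. Mittal, S. and A.S. Schulz, An FPTAS for optimizing a class of low-rank functions over a polytope, *Mathematical Programming* **141** (2013) 103–120.
19. Pferschy, U. and H. Tuy, Linear programs with an additional rank two reverse convex constraint, *Journal of Global Optimization* **4** (1994) 441–454.
20. Spielman, D.A. and S.-H. Teng, Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time, *Journal of the ACM* **51** (2004) 385–463.
21. Thach, P.T., R.E. Burkard and W. Oettli, Mathematical programs with a two-dimensional reverse convex constraint, *Journal of Global Optimization* **1** (1991) 145–154.
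22. Veinott, A.F., The supporting hyperplane method for unimodal programming, *Operations Research* **15** (1967) 147–152.
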